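# The storage cost of the superposition principle for retrieval from noisy cues

Claude

*Autonomous unpublished manuscript*

**Running title:** Storage cost of superposition

## Abstract

Vector symbolic architectures represent a set of $M$ items by superposing their codes. With dense codes, each neuron then has an entropy of order $\log M$, but the standard readout retrieves only a constant amount of information from it. Here we show that, with noisy cues, no superposition operation avoids this logarithm. We allow any exactly commutative and associative operation, any code and any readout, and we measure storage by the largest entropy reached while items are added. For independent Gaussian items, and cues whose correlation $c$ with the item is bounded away from one, any fixed accuracy above chance requires $\Omega(c^{-2}M\log M)$ bits. Vector addition attains this order when the items have sufficiently high dimension. In particular, no order-independent Bloom filter tolerates a constant level of noise with a constant number of bits per item. For reversible operations, high-dimensional items and weak cues, $c\le1/\ln^2M$, we determine the exact asymptotic trade-off between storage and accuracy. At low fidelity, it is the accuracy integral of Frady, Kleyko and Sommer. In general, it is attained by a mixture of dense and one-hot codes.

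## 1 Introduction

Vector symbolic architectures (VSAs) model cognitive computation with high-dimensional random vectors (Plate, 2003; Gayler, 2003; Kanerva, 2009). Their basic means of storage is superposition. Items can be entered one at a time and in any order, two superpositions can be merged, and in the linear models an item can be removed again. A stored item can also be recognized from a cue that only resembles it.

Frady et al. (2017, 2018) found that a single Gaussian integral describes the retrieval accuracy of many VSA models. They also observed that a neuron yields only about half a bit, although its entropy grows with the number of superposed items. They attributed the gap to lossy compression and to the linear separability of the stored items. Later work gave rigorous dimension bounds for particular models (Thomas et al., 2021; Clarkson et al., 2023) and better decoders (Kleyko et al., 2023).

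These analyses leave open whether the gap belongs to the models or to superposition itself. Other codes, other algebraic operations or nonlinear readouts might remove it. For exact cues they do: a Bloom filter superposes sparse codes by logical OR and needs only a constant number of bits per item (Bloom, 1970).

In this study, we optimize over all superposition operations at once. We first prove that, for random items, any constant level of cue noise raises the cost from a constant to order $\log M$ bits per item. We then compute the best possible accuracy at every storage budget, for reversible operations and weak cues. In the low-fidelity part of that regime, the Gaussian theory of VSA models turns out to be an upper bound for all such operations.

## 2 Results

### 2.1 Superposing items and retrieving them from noisy cues

The items $X_1,\dots,X_M$ are drawn independently from the standard Gaussian distribution $\mu$ on $\mathbb R^n$. A *superposition scheme* consists of a countable set of states, a commutative and associative operation $\oplus$ on this set, and a measurable code $\phi$ that maps items to states. After $m$ items the state is

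$$\sigma_m=\phi(X_1)\oplus\dots\oplus\phi(X_m).$$

The scheme is *reversible* if $a\oplus z=a'\oplus z$ implies $a=a'$. Addition of integer vectors, modular addition and XOR are reversible. OR and the componentwise maximum are not. A random codebook is covered by fixing its realization.

The *storage* of a scheme is

$$S=\max_{m\le M}H(\sigma_m),$$

where $H$ is entropy in nats. Any implementation needs at least $S/\ln2$ bits.

For retrieval, an index $j$ is drawn uniformly, and the *cue*

$$y=cX_j+\sqrt{1-c^2}\,G$$

is formed. Here $0<c\le1$, and $G$ always denotes an independent standard Gaussian vector. The cue is placed at a random position among $D-1$ independent distractors drawn from $\mu$, with $D\ge2$ fixed. The readout sees $\sigma_M$ and the $D$ candidates, but not $j$. It may use unlimited computation. The *accuracy* $p$ is the probability that it selects the cue.

### 2.2 Superposition by vector addition

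Suppose that $N$ neurons add up the first $N$ coordinates of the items, and that the readout selects the candidate with the largest inner product. The accuracy approaches the integral of Frady et al. (2017),

$$p_{corr}(s)=\int_{-\infty}^{\infty}\frac{dh}{\sqrt{2\pi}}\,e^{-h^2/2}\,[\Phi(h+s)]^{D-1},\qquad s^2=\frac{c^2N}{M},$$

where $\Phi$ is the normal distribution function. Each neuron needs about $\frac12\ln M$ nats. In units of $c^{-2}\ln M$, this *dense code* costs $s^2/2$ per item.

A *one-hot code* instead quantizes each item and increments one neuron assigned to its codeword. At a cost of one unit per item, the accuracy tends to one. We regard this as the case $s=\infty$, with $p_{corr}(\infty)=1$.

Different items can be given different strengths $s$. This leads to the function

$$P_D(\rho)=\sup\Big\{E\,p_{corr}(s)\;:\;s\text{ random in }[0,\infty],\ \ E\min(s^2/2,\,1)\le\rho\Big\}.\tag{1}$$

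It is concave and nondecreasing, and therefore continuous for $\rho>0$.

**Proposition 1.** *Fix $\rho>0$. Let $M\to\infty$, with $c=c(M)\in(0,1]$ and $nc^2/M\to\infty$. There are schemes based on addition of integer vectors with $S\le\rho c^{-2}M\ln M$ and $p\ge P_D(\rho)-o(1)$.*

The construction uses standard ingredients (Methods 4.2). Our main results are the converses.

### 2.3 Storage cost of arbitrary superposition operations

**Theorem 1.** *For every $c_0<1$ and $\gamma>0$ there are $\kappa>0$ and $M_0$ such that the following holds for all $M\ge M_0$, all $n$ and all $c\le c_0$. Every superposition scheme with accuracy $p\ge1/D+\gamma$ has*

$$S\ge\kappa\,\frac{M\ln M}{c^2}.$$

Reversibility is not required. By Proposition 1, the order is optimal when $nc^2/M\to\infty$. The proof also gives $S=\Omega(M\log M)$ for uniformly random bipolar items, when each sign of the cue is flipped independently with a fixed probability in $(0,1/2)$.

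The theorem covers detection as well. Given a detector with output $f\in\{0,1\}$, select the first of two candidates with probability $(1+f(y_1)-f(y_2))/2$. If the hit rate exceeds the false alarm rate by $2\gamma$, the accuracy is $1/2+\gamma$. Thus flipping one percent of the cue already rules out any order-independent filter with $O(M)$ bits.

The proof is in Methods 4.3, and its plan is as follows. Order independence implies that a fraction $u$ of the items accounts for only a fraction $O(u)$ of the variance of the readout. A stored item nevertheless shifts the readout at its own location by a constant. We use the cue noise to show that such a shift is exponentially unlikely in $1/u$ for a new item. The state must then carry order $1/u$ nats on each of order $uM$ items. These costs add over logarithmically many values of $u$.

### 2.4 Optimal accuracy of reversible superposition

**Theorem 2.** *Fix $\rho>0$. Let $M\to\infty$, with $c=c(M)\le1/\ln^2M$ and $n$ arbitrary. Every sequence of reversible schemes with $S\le\rho c^{-2}M\ln M$ satisfies*

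$$p\le P_D(\rho)+o(1).$$

*If also $nc^2/M\to\infty$, the optimal accuracy therefore converges to $P_D(\rho)$.*

The proof is in Methods 4.4. In this regime, no intermediate sparsity, learned code or nonlinear readout improves on a mixture of dense and one-hot codes.

#### 2.4.1 The regime of low-fidelity retrieval

There is a $\rho_D>0$ such that

$$P_D(\rho)=p_{corr}\big(\sqrt{2\rho}\big)\qquad\text{for }\rho\le\rho_D.\tag{2}$$

To see this, note that $p_{corr}$ is smooth with $p_{corr}'(0)>0$. Hence $t\mapsto p_{corr}(\sqrt{2t})$ is concave on some interval $[0,t_0]$ with $t_0<1$, and its slope diverges at zero. For small $\rho$, its tangent at $\rho$ exceeds one at $t_0$. This tangent lies above every point $(\min(s^2/2,1),\,p_{corr}(s))$, and taking expectations gives (2).

For $D=2$, the function $p_{corr}(\sqrt{2t})=\Phi(\sqrt t)$ is concave everywhere. The optimum follows it up to the point $\rho_2\approx0.195$, where the accuracy is about $0.67$ and the tangent passes through $(1,1)$. It then follows this tangent, as an increasing fraction of the items moves to the one-hot code.

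## 3 Discussion

### 3.1 Entropy and capacity of superposition representations

At fixed $D$ and fixed accuracy above chance, the retrieved information is of order $M$. Under the assumptions of Theorem 1, its ratio to the stored entropy is therefore $O(c^2/\log M)$. The loss noticed by Frady et al. (2017) does not require a linear readout or a dense code. It follows from order independence together with tolerance to noise.

Both conditions matter. With exact cues, a Bloom filter needs $O(M)$ bits. If no further items are to be added, one can keep only the signs of a finished dense sum, which takes $O(M/c^2)$ bits. The logarithm is the price of a state that can still be extended exactly.

### 3.2 Scope of the theory

The theorems concern retrieval by content. They do not apply if the readout is told the position of the item, as in a shift register. They also do not cover operations that depend on input order, such as addition followed by clipping. For constant $c$, and for irreversible operations, we have determined the order of the storage cost but not its leading constant.

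### 3.3 Connections to the literature

Kirsch and Mitzenmacher (2006) introduced distance-sensitive Bloom filters. Lower bounds are known for such filters without false negatives (Goswami et al., 2017), for related filters on the sphere (Biton et al., 2026), and for exact membership with both types of error (Guo and Li, 2026). These bounds concern a finished data structure. They cannot imply Theorem 1, because the signs of a dense sum solve the static version of our task with $O(M/c^2)$ bits.

The closest technique is that of Braverman et al. (2020) for the coin problem. They obtain a logarithmic memory bound by summing conditional information over time lags, and we borrow this accounting. In their problem the function to be computed is prescribed. Here the scheme may compute anything, and the main work is to show that noisy cues force it to pay as much as a counter.

Several other ideas are borrowed. That noise defeats small hash cells underlies lower bounds for locality-sensitive hashing (Motwani et al., 2007). We use a variance-drop argument (Madiman and Barron, 2007), symmetrization of U-statistics (de la Peña and Giné, 1999) and Maurey's sampling method (Pisier, 1981). Conditioning on weak observations to simplify a posterior follows Montanari (2008) and Eldan (2020). Truncating a second moment by overlap is related to the criterion of Bandeira et al. (2022).

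## 4 Methods

### 4.1 Standard tools

We write $L=\ln M$. Norms of functions are taken with respect to $\mu$. We use the following facts.

**(T1)** A polynomial $F$ of degree at most $k$ in independent Gaussians or uniform signs satisfies $\|F\|_q\le(q-1)^{k/2}\|F\|_2$ for $q\ge2$. For signs, also $\|\sum_Ta_T\prod_{i\in T}\epsilon_i\|_q^2\le\sum_T(q-1)^{|T|}a_T^2$. Averaging a function over noise of correlation $t$ multiplies its degree-$k$ component by $t^k$ (O'Donnell, 2014).

**(T2)** For a standard Gaussian vector $\xi$ and any random variable $T$, we have $E|E[\xi|T]|^2\le2I(\xi;T)$. For probability measures, $\nu(A)\ln(1/\nu'(A))\le\mathrm{KL}(\nu\|\nu')+\ln2$. Both follow from the variational formula for relative entropy.

**(T3)** If $\nu$ has a smooth positive density $h$ relative to $\mathcal N(w,I)$, then $\mathrm{KL}(\nu\|\mathcal N(w,I))\le\frac12E_\nu|\nabla\ln h|^2$ (Gross, 1975).

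**(T4)** Let $w$ be a bounded random vector, with posterior mean $\bar w$ and posterior covariance $\Sigma$ given $\sqrt\tau w+G$. Then $\frac d{d\tau}E|\bar w|^2=E\|\Sigma\|_F^2$ (Payaró and Palomar, 2009).

**(T5)** The Hoeffding and Chernoff bounds hold for sampling without replacement (Hoeffding, 1963, Theorem 4).

Let $f_\sigma(y)$ be the probability that the readout, in state $\sigma$, selects $y$ when $y$ is placed randomly among the distractors. Then $0\le f_\sigma\le1$ and $\int f_\sigma\,d\mu=1/D$. The accuracy is $p=Ef_{\sigma_M}(y)$, where $y$ is a cue for any one item.

### 4.2 Dense and one-hot codes

We prove Proposition 1. By approximation, it suffices to consider a variable $s$ in (1) with finitely many values in $[0,\sqrt2)\cup\{\infty\}$ and cost strictly below $\rho$. Assign each item a strength $s_j$ with this law, as a function of its last coordinate. Put $e=E[s^2;\,s<\infty]$ and $r=P(s=\infty)$.

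*Dense part.* If $e=0$, replace this part by random guessing. Otherwise let $N=\lceil eM/c^2\rceil$. An item of finite strength contributes $s_j$ times its first $N$ coordinates, rounded to multiples of $1/L$. After scaling by $L$, each neuron holds an integer of variance $O(ML^2)$. Its entropy is at most $(\frac12+o(1))L$.

The sum of the contributions other than that of item $j$ has squared norm $(1+o(1))eMN$ in probability, and it is independent of the candidates. After division by its norm, it gives them independent standard normal scores. Item $j$ adds $cs_jN+O_P(cN/L+\sqrt N)$ to the unnormalized score of its cue, and $O_P(\sqrt N)$ to the other scores. The normalized shift is $s_j+o_P(1)$, so the accuracy tends to $p_{corr}(s_j)$.

*One-hot part.* Fix $\delta>0$, put $k=(1+3\delta)L/c^2$, and use $n'=\lceil M/c^2\rceil$ further coordinates. Consider a vector of squared norm $(1+o(1))n'$. Its inner product with a uniform unit vector exceeds $t$ with probability $e^{-(1+o(1))t^2/2}$, provided $t\to\infty$ and $t^2=o(n')$. Hence there are $\lfloor\exp k\rfloor$ unit vectors whose largest inner product with a Gaussian item is at least $(1-o(1))\sqrt{2k}$, with probability tending to one.

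An item of infinite strength increments the neuron of its best codeword. This part has entropy at most $M(\ln2+rk)$. Call a candidate a match if its inner product with some stored codeword exceeds $\sqrt{2(1+\delta)L}$. The cue of an item of infinite strength matches with probability tending to one. Any other candidate is independent of the stored codewords on these coordinates, and matches with probability at most $M^{-\delta}$.

The readout selects a match if there is one, and otherwise uses the dense part. The accuracy tends to $Ep_{corr}(s)$, and $S\le(e/2+r+3\delta+o(1))ML/c^2$. Taking $\delta$ small completes the proof. ∎

### 4.3 The logarithmic lower bound

We prove Theorem 1. We may assume $c_0\ge1/2$. All constants in this section depend only on $c_0$ and $\gamma$.

Let $b=\max(1,\lfloor1/(4c^2)\rfloor)$, so that $b\ge1/(8c^2)$ and $c\sqrt b\le c_0$. Write $X_j=b^{-1/2}\sum_{a\le b}U_{j,a}$ with independent standard Gaussian vectors $U_{j,a}$, and put $U_j=U_{j,1}$. Then $c\sqrt b\,U_j+\sqrt{1-bc^2}\,G$ is a cue for $X_j$. For bipolar items, take $b=1$ and use sign flips in place of Gaussian noise. The rest of the proof is unchanged.

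#### 4.3.1 Two inequalities

**Lemma 1.** *Let $\omega$ be a discrete variable generated from the items, possibly with extra randomness, and let $J=J(\omega)$ be a set of indices. For each value of $\omega$ and each $j\notin J$, let $\psi_j>0$ be a function determined by this value, by $X_J$ and by $X_1,\dots,X_{j-1}$, with $\int\psi_j\,d\mu\le1$. Then*

$$b\,E\sum_{j\notin J}\ln\psi_j(U_j)\le H(\omega).$$

*Proof.* For a fixed value $o$, form the product $\Pi_o=\prod_{j\notin J(o)}\prod_{a\le b}\psi_j(U_{j,a})$. Conditioning on $X_{J(o)}$ and integrating the other items in reverse order gives $E\Pi_o\le1$. If $P$ is the mass function of $\omega$, then $E[P(\omega)\Pi_\omega]\le\sum_oP(o)E\Pi_o\le1$. Jensen's inequality gives $E\ln\Pi_\omega\le H(\omega)$. The $b$ values of $a$ contribute equally. ∎

A function of independent variables has an orthogonal Hoeffding decomposition $F=\sum_TF_T(X_T)$, in which $F_T$ has mean zero in each argument. Let $X'$ be an independent copy of $X$, let $E'$ average over $X'$, and define

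$$\tilde F_T=\sum_{A\subseteq T}(-1)^{|T\setminus A|}F_T(X_A,X'_{T\setminus A}),\qquad Q_T=q^{|T|}E'\tilde F_T^2,\qquad Q=\sum_TQ_T.\tag{3}$$

**Lemma 2.** *For $q\ge2$, we have $EQ_T=(2q)^{|T|}EF_T^2$ and $E(F^2/Q)^{q/2}\le1$, with the convention $0/0=0$.*

*Proof.* The $2^{|T|}$ terms of $\tilde F_T$ are orthogonal, which gives the first claim. Put $\tilde F=\sum_T\tilde F_T$ and $\tilde Q=\sum_Tq^{|T|}\tilde F_T^2$. Exchanging $X_i$ and $X_i'$ changes the sign of $\tilde F_T$ exactly when $i\in T$. Applying (T1) to random exchanges gives $E(\tilde F^2/\tilde Q)^{q/2}\le1$. Since $F=E'\tilde F$ and $Q=E'\tilde Q$, the Cauchy–Schwarz inequality gives $F^2/Q\le E'[\tilde F^2/\tilde Q]$. Jensen's inequality completes the proof. ∎

#### 4.3.2 Decomposition of the readout by degree

Define

$$g(\sigma,x)=Ef_\sigma\big(c\sqrt b\,x+\sqrt{1-bc^2}\,G\big)-1/D.$$

For $d=1,2,4,\dots$, let $g_d$ be the part of $g$ whose degrees in $x$ lie in $(d/2,d]$. By (T1), $\|g_d(\sigma,\cdot)\|_2^2\le c_0^d$.

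Set $\lambda_d=\gamma/(8d)$ and $\eta_d=\gamma/(100d)$. Choose $\theta\in(0,1]$ such that

$$\lambda_d^2\eta_d^2\ge8\theta c_0^{d/2}\quad\text{for all }d.\tag{4}$$

Then choose $u_0\in(0,1/4]$ such that, for all $d$ and all $u\le u_0$, the number $q=\theta/(4u)$ satisfies

$$q\ge2,\qquad4uc_0^d\le\eta_d\lambda_d^2,\qquad2c_0^{dq/8}\le\eta_d.\tag{5}$$

Both choices are possible because $c_0<1$. Let $d_*$ be the largest power of two not exceeding $L/(20\ln(1/u_0))$. Let $g_*$ be the part of $g$ of degree above $d_*$, so that $\|g_*(\sigma,\cdot)\|_2^2\le c_0^{2d_*}$.

Write $g^{(t)}(x)=E[g(\sigma_M,x)\mid X_1,\dots,X_t]$. This function is determined by $\sigma_t$. Put $h=\lfloor M/2\rfloor$ and

$$\Delta(g)=\big(g^{(h)}-g^{(h-1)}\big)(U_h),$$

and use the same notation for $g_d$ and $g_*$.

We have $Eg^{(h)}(U_h)=p-1/D\ge\gamma$ and $Eg^{(h-1)}(U_h)=0$. Since $|\Delta(g)|\le1$, it follows that $P(\Delta(g)\ge\gamma/2)\ge\gamma/2$. Define

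$$\pi_d=P(|\Delta(g_d)|\ge\lambda_d),\qquad\pi_*=P(|\Delta(g_*)|\ge\gamma/4).$$

Because $\sum_d\lambda_d\le\gamma/4$, we obtain $\pi_*+\sum_{d\le d_*}\pi_d\ge\gamma/2$.

Suppose first that $\pi_*\ge\gamma/4$. The set $B=\{|g_*^{(h)}|\ge\gamma/8\}$ has measure at most $\beta=64c_0^{2d_*}/\gamma^2=M^{-\Omega(1)}$. Likewise, $|g_*^{(h-1)}(U_h)|\ge\gamma/8$ has probability at most $\beta$. By symmetry, $P(U_j\in B)\ge\pi_*-\beta$ for each $j\le h$. Apply Lemma 1 with $\omega=\sigma_h$, $J=\emptyset$ and $\psi_j=\frac12+1_B/(2\beta)$ for $j\le h$. Here and below, unspecified $\psi_j$ equal one. This gives

$$S/b\ge h\big[(\pi_*-\beta)\ln(1/\beta)-\ln2\big]=\Omega(ML),$$

which is the theorem. From now on we may assume

$$\sum_{d\le d_*}\pi_d\ge\gamma/4.\tag{6}$$

#### 4.3.3 The information in one window

To each $d\le d_*$, assign all windows $W=\{h-m+1,\dots,h\}$ for which $m$ is a power of two and

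$$M^{-1/(10d)}\le u:=2m/M<M^{-1/(20d)}.$$

There are at least $(\log_2M)/(40d)$ of them, and each has $u\le u_0$ and $m\ge M^{9/10}/2$. Let $W^\circ$ be the earlier half of $W$. The sets $W^\circ$ are disjoint over all windows and all $d$.

Fix one window. Write $\lambda=\lambda_d$, $\eta=\eta_d$ and $q=\theta/(4u)$, and put

$$F=g_d^{(h)}-g_d^{(h-m)}.$$

*Variance.* Condition on $X_1,\dots,X_{h-m}$, and take the Hoeffding decomposition of $g_d(\sigma_M,x)$ in the remaining $m'\ge M/2$ items. Then $F$ is the sum of the components $F_T$ with $\emptyset\ne T\subseteq W$. The state is symmetric in the items, so $E\|F_T\|_2^2$ depends only on $|T|$. Since $\binom mk\le u^k\binom{m'}k$,

$$\sum_{\emptyset\ne T\subseteq W}u^{-|T|}E\|F_T\|_2^2\le c_0^d.\tag{7}$$

*Signal.* For $j\in W$, the variable $F(U_j)$ has the same law as

$$F(U_h)=\Delta(g_d)+\big(g_d^{(h-1)}-g_d^{(h-m)}\big)(U_h).$$

In the last term, the function is independent of $U_h$. By (7), this term has second moment at most $uc_0^d$. By (5),

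$$P(|F(U_j)|\ge\lambda/2)\ge\pi_d-\eta.\tag{8}$$

*A short description of the variance.* Define $Q_T(x)$ and $Q(x)$ by (3), for each $x$. These are nonnegative polynomials of degree at most $2d$. Each $Q_T$ is an average of squares of polynomials of degree at most $d$, so (T1) gives $\|Q_T\|_2\le3^d\|Q_T\|_1$. By Lemma 2, (7) and Markov's inequality, with probability at least $1-\eta$,

$$\sum_T2^{|T|}\|Q_T\|_1\le v:=\theta c_0^d/\eta.\tag{9}$$

Let $r=\lceil\sqrt M\rceil$. On the event (9), sample $T_1,\dots,T_r$ independently. Choose each nonempty $T$ with $|T|\le\log_2r$ with probability $\|Q_T\|_1/v$, and choose the empty set with the remaining probability. Off this event, let all $T_a$ be empty. Put

$$\hat Q=\frac vr\sum_{a:\,T_a\ne\emptyset}\frac{Q_{T_a}}{\|Q_{T_a}\|_1}.$$

Then $\|\hat Q\|_1\le v$ always. On (9), the sampling error has expected $L^2$ norm at most $3^dv/\sqrt r$, and the omitted large sets contribute at most $3^dv/r$. Except with further probability $\eta$, therefore,

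$$\|Q-\hat Q\|_2\le\frac{2\cdot3^dv}{\eta\sqrt r}.\tag{10}$$

Let $\omega_0$ list the sampled sets of all windows, and let $J$ be their union. Both $H(\omega_0)$ and $|J|$ are $O(\sqrt ML^3)$. The function $\hat Q$ is determined by $\omega_0$, $X_J$ and $X_1,\dots,X_{h-m}$.

The set $C=\{\hat Q>v/\eta\}$ has measure at most $\eta$. Apply Lemma 1 with $\omega=\omega_0$ and $\psi_j=(1+1_C)/(1+\eta)$ for $j\in W^\circ$. For large $M$, this yields

$$\frac1{|W^\circ|}\sum_{j\in W^\circ}P(j\notin J,\ U_j\in C)\le\frac{\eta+H(\omega_0)/|W^\circ|}{\ln2}\le2\eta.\tag{11}$$

*A small set that contains stored items.* Define

$$B=\{x:\ |F(x)|\ge\lambda/2,\ \hat Q(x)\le v/\eta\}.$$

At each $x\in B$, either $Q\le2v/\eta$ or $Q-\hat Q>v/\eta$.

In the first case, (4) gives $F^2/Q\ge c_0^{-d/2}$. By Lemma 2, the set of such $x$ has expected measure at most $c_0^{dq/4}$. Except with probability $\eta$, its measure is at most $c_0^{dq/4}/\eta$.

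When (10) holds, (T1) bounds the measure of the second case by $(2(3q)^d/\sqrt r)^q$. This is at most $c_0^{dq/4}$ for large $M$, because $3q\le c_0^{1/4}/u$ and $u^{-d}\le M^{1/10}$. Using (5), we conclude that

$$P\big(\mu(B)\le\beta\big)\ge1-3\eta,\qquad\text{where }\beta=c_0^{dq/8}.\tag{12}$$

For large $M$, also $|J|/|W^\circ|\le\eta$. By (8), (11) and (12), the event

$$j\notin J,\qquad U_j\in B,\qquad\mu(B)\le\beta$$

has probability at least $\pi_d-7\eta$, on average over $j\in W^\circ$.

#### 4.3.4 Summation over windows

Take $\omega=(\sigma_h,\omega_0)$. For every window and every $j\in W^\circ\setminus J$, set

$$\psi_j=\frac12+\frac{1_B}{2\max(\mu(B),\beta)}.$$

These functions are admissible in Lemma 1, since $F$ is determined by $\sigma_h$ and the items before $W$. Hence

$$\frac{S+H(\omega_0)}b\ge\sum_{\text{windows}}\frac m2\,(\pi_d-7\eta_d)_+\,\frac{dq}8\ln\frac1{c_0}\;-\;M\ln2.$$

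We have $mq/2=\theta M/16$. The factor $d$ cancels against the number of windows assigned to $d$, so the right side is at least

$$\frac{\theta\ln(1/c_0)}{5120}\,M\log_2M\sum_{d\le d_*}(\pi_d-7\eta_d)\;-\;M\ln2.$$

By (6), the last sum is at least $\gamma/10$. Since $H(\omega_0)=o(M)$ and $b\ge1/(8c^2)$, Theorem 1 follows. ∎

### 4.4 The exact bound for reversible operations

We prove Theorem 2. Fix $\delta\in(0,1/10)$ and write $\sigma=\sigma_M$. Implied constants may depend on $\rho$ and $\delta$. Recall that $c\le L^{-2}$.

#### 4.4.1 Reduction to shifted Gaussians

**Lemma 3.** *There are independent, identically distributed triples $(X_j,Z_j,\xi_j)$ and a number $\tilde c=(1+o(1))c$ with the following properties. The vector $\xi_j$ is standard Gaussian and independent of $Z_j$. Given $Z_j$, it determines and is determined by $X_j$. With $Z=(Z_j)_j$ and $w_j=\tilde c\,E[\xi_j\mid\sigma,Z]$,*

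$$p\le Ef_\sigma(w_1+G)+o(1).$$

*Proof.* Let $k=\lfloor1/c\rfloor$. Write the stacked items as

$$X=c(Y_1+\dots+Y_k)+\sqrt{1-kc^2}\,Y_*,$$

with independent standard Gaussian vectors in $\mathbb R^{nM}$. The vectors

$$m_a=c\,(1-kc^2)^{-1/2}\,E[Y_*\mid\sigma,Y_1,\dots,Y_a],\qquad0\le a\le k,$$

form a martingale. By (T2), $E|m_k|^2\le2c^2S/(1-c)$. Thus some $a<k$ has $E|m_{a+1}-m_a|^2=O(cML)=o(M)$.

Put $Z=(Y_1,\dots,Y_a)$ and $\tilde c=c/\sqrt{1-ac^2}$. Define $\xi$ by $X=c(Y_1+\dots+Y_a)+\sqrt{1-ac^2}\,\xi$. Gaussian regression of $Y_*$ on $\xi$ gives $m_a=(w_j)_j$.

Given $(\sigma,Z)$, the density of $Y_{a+1}$ relative to the standard Gaussian is proportional to $P(\sigma\mid Z,Y_{a+1})$. Differentiating the Gaussian kernel in $Y_*$ shows that its logarithmic gradient is $m_{a+1}$. By (T3), the expected relative entropy of this conditional law from $\mathcal N(m_a,I)$ is $o(M)$.

Relative entropy from a product measure is at least the sum over the marginals. By symmetry, the block of $Y_{a+1}$ belonging to item 1 has expected relative entropy $o(1)$ from $\mathcal N(w_1,I)$. This block is a cue for $X_1$, so Pinsker's inequality completes the proof. ∎

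The vectors $w_1,\dots,w_M$ are exchangeable.

#### 4.4.2 Independent windows

Let $I_\ell=I(\sigma_\ell;X_\ell\mid Z)$. Reversibility gives $H(\sigma_\ell\mid Z,X_\ell)=H(\sigma_{\ell-1}\mid Z)$, and therefore

$$\sum_{\ell=1}^MI_\ell=H(\sigma\mid Z)\le S.\tag{13}$$

For a given $\ell$, split the items into $\lfloor M/\ell\rfloor$ windows of size $\ell$ and a remainder. Let $\sigma_W$ be the superposition of window $W$. Put $V_j=\tilde c\,E[\xi_j\mid\sigma_W,Z]$ for $j\in W$, and $V_j=0$ in the remainder.

Conditioning also on the items outside $W$ leaves $V_j$ unchanged and determines $\sigma$. Together with (T2), this gives, for every $j$ in a window,

$$E[V_j\mid\sigma,Z]=w_j,\qquad E|w_j|^2\le E|V_j|^2\le2\tilde c^2I_\ell.\tag{14}$$

**Lemma 4.** *With probability at least $1-M^{-7}$, every $\alpha\in\mathbb R^M$ satisfies*

$$\Big|\sum_j\alpha_jV_j\Big|\le\Big(\sum_W\Big|\sum_{j\in W}\alpha_jV_j\Big|^2\Big)^{1/2}+O(L^{-3/2})\,|\alpha|\sqrt{\|\alpha\|_0},$$

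*where $\|\alpha\|_0$ is the number of nonzero entries.*

*Proof.* Fix $\alpha$ with $|\alpha|\le1$. Let $A_i$ be the sum of $\alpha_jV_j$ over window $i$. Put $T_i=A_1+\dots+A_i$ and $R_i=\max_{l\le i}|T_l|$. Define $z_i=\langle A_i,T_{i-1}\rangle/R_{i-1}$, with $z_i=0$ if $R_{i-1}=0$. Then

$$|T_l|^2=\sum_{i\le l}|A_i|^2+2\sum_{i\le l}R_{i-1}z_i.$$

Let $z^*\ge0$ be the largest sum of consecutive $z_i$, and let $R=\max_iR_i$. Since $R_i$ is nondecreasing, summation by parts gives $R^2\le\sum_i|A_i|^2+2Rz^*$. Hence

$$R\le\Big(\sum_i|A_i|^2\Big)^{1/2}+2z^*.$$

Given $Z$, the windows are independent. By Jensen's inequality, $z_i$ is sub-Gaussian given $Z$ and the earlier windows, with variance parameter $\tilde c^2\sum_{j\in W_i}\alpha_j^2$. Thus $P(z^*>\tilde c\sqrt{2t})\le M^2e^{-t}$.

At most $M^{12k}$ vectors of norm at most one have $k$ nonzero entries, all multiples of $M^{-10}$. Take $t=30kL$ and a union bound over these vectors and over $k$. Except with probability $O(M^{-16})$, each has $z^*=O(L^{-3/2}\sqrt k)$.

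By (13) and (14), $\max_j|V_j|\le M^5$ except with probability $O(LM^{-8})$. Rounding a unit vector $\alpha$ toward zero then changes both norms in the statement by at most $M^{-4}$. The claim follows by homogeneity. ∎

#### 4.4.3 The cost of shared signal

Call item $j$ *light* if $|w_j|^2\le2(1-5\delta)L$, and let $\Lambda$ be the set of light items. Put

$$\Gamma=\frac1M\sum_{j\in\Lambda}w_jw_j^\top.$$

Let $\Pi$ project onto the eigenvectors of $\Gamma$ with eigenvalues at least $L^{-3/2}$. Its rank is at most $2L^{5/2}$. Set $a_j=\Pi w_j$ for $j\in\Lambda$ and $a_j=0$ otherwise. Define

$$e=E|a_1|^2=E\operatorname{tr}(\Pi\Gamma).$$

Take $M^\delta\le\ell\le M^{1-\delta}$. By (14) and exchangeability,

$$E\,\frac1M\sum_j\langle a_j,V_j\rangle=(1-o(1))\,e.\tag{15}$$

Let $(\lambda_k,\mathbf e_k)$ be the retained eigenpairs, chosen as functions of $\Gamma$. The vectors $\alpha^k\in\mathbb R^M$ with entries $\alpha_j^k=\langle a_j,\mathbf e_k\rangle/\sqrt{M\lambda_k}$ are orthonormal. The Cauchy–Schwarz inequality gives

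$$\frac1M\sum_j\langle a_j,V_j\rangle\le\sqrt{\operatorname{tr}(\Pi\Gamma)}\;\Big(\frac1M\sum_k\Big|\sum_j\alpha_j^kV_j\Big|^2\Big)^{1/2}.\tag{16}$$

Given the multiset of the $w_j$, each window is a uniform sample without replacement. The matrix $\big(\sum_{j\in W}\alpha_j^k\alpha_j^{k'}\big)_{k,k'}$ has mean $(\ell/M)I$, and each summand is at most $2L^{5/2}/M$ in absolute value. Apply (T5) to each entry. Except with probability $M^{-7}$, all these matrices have operator norm at most $(1+o(1))\ell/M$.

By Lemma 4, the last factor in (16) is then at most

$$(1+o(1))\Big(\frac\ell{M^2}\sum_j|V_j|^2\Big)^{1/2}+O(L^{-3/2}L^{5/4}).$$

The exceptional events contribute $o(1)$ to (15), since $|a_j|^2\le2L$ and $E|V_j|^2=O(ML)$. Taking expectations gives, uniformly in $\ell$,

$$\sqrt e\le(1+o(1))\sqrt{2c^2\ell I_\ell/M}+o(1).$$

Sum the resulting lower bounds on $I_\ell$, using $\sum1/\ell=(1-2\delta)L+o(1)$ over this range. By (13), $e=O(1)$. For $\ell>M^{1-\delta}$, use (14) instead, which gives $\tilde c^2I_\ell\ge(1-5\delta)L\,P(1\notin\Lambda)$. Adding the two ranges in (13) yields

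$$(1-2\delta)\,\frac e2+(1-5\delta)\,P(1\notin\Lambda)\le\rho+o(1).\tag{17}$$

This is the budget constraint in (1). It remains to show that the residuals $v_j=w_j-a_j$ of the light items do not help the readout.

#### 4.4.4 The posterior mean of a light item

Given $(\sigma,Z)$ with $|\Lambda|\ge\delta M$, draw $j$ uniformly from $\Lambda$ and put $y=\sqrt\tau w_j+G$, using fresh randomness. Let $\pi_i$ be the posterior probability of $j=i$ given $(y,\sigma,Z)$. Let $\bar w$ and $\Sigma$ be the posterior mean and covariance of $w_j$. Set all these quantities to zero if $|\Lambda|<\delta M$. We claim that

$$E|\bar w|^2=O(1)\qquad\text{for }\tau=1+\delta.\tag{18}$$

Write $\mathcal E_w(y)=\exp(\langle w,y\rangle-|w|^2/2)$. Except with probability $M^{-\Omega(1)}$, we have $\mathcal E_{\sqrt\tau w_j}(y)\le M^{1-4\delta+\delta/4}$, and the density of $y$ relative to $\mu$ is at least $M^{-\delta/2}$. These two bounds imply $\pi_j\le M^{-3\delta}$.

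Put $\pi_i'=\pi_i\,1\{\pi_i\le M^{-3\delta}\}$ and $w'=\sum_i\pi_i'w_i$. The removed mass has expectation $M^{-\Omega(1)}$, so $E|\bar w-w'|^2=o(1)$.

By (13), some $\ell\in[M^{1-2\delta},M^{1-\delta}]$ has $c^2\ell I_\ell/M=O(1)$. For this $\ell$, (14) and exchangeability give

$$E\Big\langle w',\sum_i\pi_i'V_i\Big\rangle=(1-o(1))\,E|w'|^2.\tag{19}$$

Write $\pi'=\sum_{k\ge0}\beta^k$, where $\beta^k$ retains the entries in $(2^{-k-1}M^{-3\delta},\,2^{-k}M^{-3\delta}]$. Then $\sum_k|\beta^k|\sqrt{\|\beta^k\|_0}\le2$. There are at most $M$ nonzero levels and at most $M$ windows. By (T5), except with probability $M^{-8}$, they all satisfy

$$\sum_{i\in W}\beta_i^k\le t_k:=\frac{2\ell}M\|\beta^k\|_1+10L\,2^{-k}M^{-3\delta}.$$

For large $M$, we have $\sum_kt_k\le3\ell/M$. Apply Lemma 4 to each level, and use the Cauchy–Schwarz inequality within windows and then over levels:

$$\Big|\sum_i\pi_i'V_i\Big|\le\sum_k\Big(t_k\sum_i\beta_i^k|V_i|^2\Big)^{1/2}+o(1)\le\Big(\frac{3\ell}M\sum_i\pi_i|V_i|^2\Big)^{1/2}+o(1).$$

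Given the items and $Z$, the mean of $\pi_i$ is at most $1/(\delta M)$. By (14) and the choice of $\ell$, the expression under the last square root has expectation $O(1)$. The exceptional events again contribute $o(1)$ to (19). Hence $E|w'|^2=O(1)$, which proves (18).

By (T4) and (18), there is a deterministic $\tau\in[1,1+\delta]$ with

$$E|\bar w|^2+E\|\Sigma\|_F^2=O(1).\tag{20}$$

We fix this $\tau$.

#### 4.4.5 Removal of the residuals

Fix $(\sigma,Z)$ with $|\Lambda|\ge\delta M$. Let $\nu_1$ and $\nu_0$ be the uniform mixtures over $j\in\Lambda$ of $\mathcal N(\sqrt\tau w_j,I)$ and $\mathcal N(\sqrt\tau a_j,I)$, respectively. Let $R=d\nu_1/d\nu_0$, and let $\pi^0$ be the posterior of $j$ given $\Pi y$ alone. Since the $a_i$ and $v_i$ lie in orthogonal subspaces,

$$R(y)\,\pi_i=\pi_i^0\,\mathcal E_{\sqrt\tau v_i}(y).\tag{21}$$

Put $o_{ij}=\tau\langle v_i,v_j\rangle$, and define

$$K_1=E_{j,y}\sum_i\pi_i|o_{ij}|,\qquad K_0=E_{j,y}\sum_i\pi_i^0\min(1,|o_{ij}|).$$

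For $A\ge1$, let $\chi=\sum_i\pi_i1\{o_{ij}\le A\}$ and $R'(y)=R(y)E[\chi\mid y]$. Then $0\le R'\le R$ and $\int R'\,d\nu_0\ge1-K_1/A$. Given $j$ and $\Pi y$, the mean of $\mathcal E_{\sqrt\tau v_i}(y)$ is $\exp(o_{ij})$. By (21),

$$\int R'^2\,d\nu_0\le E_{j,y}[R\chi]=E_{j,y}\sum_i\pi_i^0\exp(o_{ij})\,1\{o_{ij}\le A\}\le1+\exp(A)K_0.$$

Consequently,

$$\|\nu_1-\nu_0\|_1\le K_1/A+\big(2K_1/A+\exp(A)K_0\big)^{1/2}.\tag{22}$$

We now average over $(\sigma,Z)$, counting only outcomes with $|\Lambda|\ge\delta M$.

In $K_1$, the indices $i$ and $j$ are independent posterior samples given $y$. The conditional root mean square of $\langle v_i,v_j\rangle$ is $\|E[v_jv_j^\top\mid y]\|_F\le\|\Sigma\|_F+|\bar w|^2$. By (20), $EK_1=O(1)$.

If $i$ and $j$ were independent and uniform in $\Lambda$, the mean of $\langle v_i,v_j\rangle^2$ would be at most $2L\cdot L^{-3/2}/\delta$, by the definition of $\Pi$. The event $|o_{ij}|>L^{-1/8}$ would then have probability $O(L^{-1/4})$. In $K_0$, the pair $(i,j)$ has uniform marginals, and its mutual information is at most

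$$I(j;\Pi y)\le\frac\tau{2|\Lambda|}\sum_{j\in\Lambda}|a_j|^2.$$

This has expectation $O(1)$, because $e=O(1)$. By (T2), $EK_0=O(1/\ln L)=o(1)$. Letting first $M$ and then $A$ tend to infinity in (22) gives $E\|\nu_1-\nu_0\|_1=o(1)$.

#### 4.4.6 The accuracy integral

By Lemma 3 and exchangeability, we may replace the cue of item $j$ by $w_j+G$, at an error $o(1)$. Bound the accuracy of items outside $\Lambda$ by one. On outcomes with $|\Lambda|<\delta M$, the light items contribute at most $\delta$.

On the other outcomes, increase the shift of every light item to $\sqrt\tau w_j$. This cannot lower the best accuracy on light items, since a readout can undo it by replacing each candidate $y$ with $\tau^{-1/2}y+\sqrt{1-1/\tau}\,G$. By Methods 4.4.5, we may then replace the shifts by $\sqrt\tau a_j$, at an expected error $o(1)$.

Finally, reveal $a_j$ to the readout. By Bayes' rule, it is optimal to select the candidate with the largest inner product with $a_j$. This succeeds with probability $p_{corr}(\sqrt\tau|a_j|)$.

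Set $s=\sqrt\tau|a_1|$ if $1\in\Lambda$, and $s=\infty$ otherwise. We have shown that $p\le Ep_{corr}(s)+\delta+o(1)$. By (17),

$$E\min(s^2/2,1)\le\frac{1+\delta}{1-5\delta}\,\rho+o(1).$$

Thus $\limsup p\le P_D\big(\frac{1+\delta}{1-5\delta}\rho\big)+\delta$. Letting $\delta\to0$ proves Theorem 2. ∎
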